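\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{appxlem}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\g}{\bm{g}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\cc}{\bm{c}}
\newcommand{\ee}{\bm{e}}
\newcommand{\tth}{\bm{\theta}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\supp}{\operatorname{supp}}

\title{Sparse Zeroth-Order Optimization:\\ Query Sparsity vs.\ Query Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

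\begin{document}
\maketitle

\begin{abstract}
Zeroth-order (ZO) methods for $\ell_0$ constrained problems can be designed to evaluate the objective only at sparse points. The SZOHT algorithm of de Vazelhes et al.\ does so by drawing its directions on random supports. When its queries have $s$ nonzero entries out of $d$, its stated complexity contains the term $\frac ds\kappa^2\log\frac1\varepsilon$, where $\kappa$ is the restricted condition number. We determine how far this term can be improved under the same assumptions. For a $k^*$-sparse solution and $s\gtrsim\kappa^2k^*$, its optimal value is, up to absolute constants,
\[
\frac ds\,\min\Big\{\kappa^2\log\tfrac1\varepsilon,\ \ \kappa\sqrt{k^*\log\tfrac1\varepsilon},\ \ \kappa k^*\Big\}.
\]
The lower bound holds for all adaptive randomized algorithms, even if they can reuse samples and read $s$ partial derivatives per query. A new algorithm attains it, up to an additive term that does not involve $d$. Hence the SZOHT term is optimal when $k^*\gtrsim\kappa^2\log\frac1\varepsilon$. At higher accuracy the cost of the dimension grows only as $\sqrt{\log(1/\varepsilon)}$, and eventually it stops growing.
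\end{abstract}

\section{Introduction}

Many sparse learning tasks take the form
\begin{equation}\label{eq:pb}
\min_{\x\in\R^d}\ f(\x):=\E_\xi f_\xi(\x)\quad\text{s.t.}\quad\|\x\|_0\le k^*.
\end{equation}
Hard-thresholding methods \cite{Jain14,Nguyen17} converge linearly on such problems under restricted strong convexity (RSC) and restricted strong smoothness (RSS). When only function values are available, gradients are replaced by finite differences \cite{Nesterov17}, and several methods exploit sparsity of the gradient to reduce the number of queries \cite{Wang18,Cai22,Qiu24}.

De Vazelhes et al.\ \cite{SZOHT} proposed SZOHT, which assumes no gradient sparsity. It perturbs a $k$-sparse iterate along directions with random supports of size $s_2$, so all its queries have at most $s=k+s_2$ nonzero entries. Sparse queries fit the RSS assumption and are cheap to store and transmit. They are also the only option when the black box accepts only sparse inputs, such as portfolios with few assets. Their price appears in the complexity $\OO((k+\frac d{s_2})\kappa^2\log\frac1\varepsilon)$ stated in \cite{SZOHT}, where $k\gtrsim\kappa^4k^*$. For $s_2\asymp s$ and large $d$, this amounts to $\kappa^2\log\frac1\varepsilon$ passes over the coordinates, each costing $d/s$ queries.

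\begin{table}[t]
\centering\small
\caption{Complexity with $s$-sparse queries, up to the system error. Here $\Lambda\asymp\log(R/\varepsilon)$, $R$ bounds the initial distance, and $\Phi=\min\{\kappa^2\Lambda,\kappa\sqrt{k^*\Lambda},\kappa k^*\}$. The first row is the bound stated in \cite{SZOHT} for $k\asymp\kappa^4k^*$ and $s_2\asymp s$ (see Remark \ref{rem:szoht}). \#HT counts hard-thresholding operations.}
\label{tab}
\begin{tabular}{llll}
\toprule
Result & Query sparsity & \#Queries & \#HT\\
\midrule
SZOHT \cite{SZOHT} & $s\gtrsim\kappa^4k^*$ & $\OO(\frac ds\kappa^2\Lambda+\kappa^6k^*\Lambda)$ & $\OO(\kappa^2\Lambda)$\\[2pt]
\textbf{ZOSH} (Theorem \ref{thm:upper}) & $s\gtrsim\kappa^2k^*$ & $\OO(\frac ds\Phi+\kappa^2(\kappa^2+\log s)k^*\Lambda)$ & $\OO(\Lambda)$\\[2pt]
\textbf{Any algorithm} (Theorem \ref{thm:lower}) & $s\ge\kappa^2k^*$ & $\Omega(\frac ds\Phi)$ & \\
\bottomrule
\end{tabular}
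\end{table}

To our knowledge, it has remained open how many passes are necessary. Later work on ZO hard-thresholding gives upper bounds for finite sums \cite{Yuan24} and upper bounds without system error \cite{Vazelhes25}. The standard ZO lower bounds \cite{Jamieson12,Duchi15}, like the recent ones \cite{Kerger26,Zhang26}, allow dense queries. A factor $d/s$ does arise in regression with limited attribute observation \cite{Cesa11,Hazan12,Murata18}, where the rates are polynomial in $1/\varepsilon$. The closest question we know of is that of Dorn \cite{Dorn26}, who determines the cost of discovering a few exceptional \emph{components} of a nonconvex finite sum from gradient queries. None of these results determines the cost of discovering the \emph{coordinates} of a sparse solution.

We show that the optimal number of passes is of order
\[
\Phi=\min\{\kappa^2\Lambda,\ \kappa\sqrt{k^*\Lambda},\ \kappa k^*\},
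\]
where $\Lambda$ is the number of times the initial error must be halved (Table \ref{tab}). The middle regime is unusual for a strongly convex problem. If $k^*\le\kappa^2$, reducing the error by a constant factor takes about $\kappa\sqrt{k^*}$ passes in the worst case, yet $\Lambda\le k^*$ such reductions take only $\sqrt\Lambda$ times as many. An analysis that iterates a worst-case contraction factor therefore cannot give the optimal bound.

Our algorithm belongs to the family of greedy and working set methods \cite{SSZ10,Johnson15}. As in \cite{Murata18,Dorn26}, it alternates expensive exploration with cheap restricted optimization. Its rule for enlarging the working set follows the sample-and-hold idea from network measurement \cite{Estan02}, implemented by a ZO form of $\ell_2$ sampling \cite{MW10}. Our lower bound borrows rarely informative samples from \cite{Arjevani23}, and uses linear perturbations under a radial cutoff, as for instance in \cite{Zhang26}.

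\paragraph{Contributions.}
\begin{enumerate}[leftmargin=0.25in]
\item We prove that every algorithm with $s$-sparse queries needs $\Omega(\frac ds\Phi)$ of them. This holds even if $f$ is globally strongly convex, each $f_\xi$ is globally smooth, and there is no noise at the solution.
\item We give an algorithm, ZOSH, whose leading term matches this bound with no logarithmic loss. Its iterates are $\OO(\kappa^2k^*)$-sparse and its output is $k^*$-sparse.
\item We prove an inequality that bounds the descent lost by ignoring coordinates in terms of the part of the solution that one pass discovers. All three regimes of the upper bound come from this inequality.
\end{enumerate}

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and $\ee_i$ for the $i$-th basis vector. For $A\subseteq[d]$, the vectors $\x_A$ and $\nabla_Af$ have their entries outside $A$ set to zero. The operator $\mathcal H_k$ keeps $k$ entries of largest magnitude. The letters $C,c,C_0,\dots$ denote positive absolute constants, and $\OO,\Omega,\Theta$ hide only absolute constants. All functions are differentiable, and $\nabla f=\E\nabla f_\xi$. We use the assumptions of \cite{SZOHT}.

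\begin{assumption}[RSC]\label{as:rsc}
If $\|\x-\y\|_0\le s$, then $f(\y)\ge f(\x)+\langle\nabla f(\x),\y-\x\rangle+\frac\nu2\|\y-\x\|^2$.
\end{assumption}

\begin{assumption}[RSS]\label{as:rss}
For almost every $\xi$, if $\|\x-\y\|_0\le s$, then $\|\nabla f_\xi(\x)-\nabla f_\xi(\y)\|\le L\|\x-\y\|$.
\end{assumption}

\begin{assumption}[Finite gradient noise]\label{as:noise}
The solution $\x^*$ of \eqref{eq:pb} satisfies $\|\x^*\|\le R$ and $\E\|\nabla f_\xi(\x^*)\|_\infty^2\le\sigma^2$.
\end{assumption}

As in \cite{SZOHT}, the individual functions $f_\xi$ need not be convex. For $0<\varepsilon\le R/2$ we set
\[
\kappa=\frac L\nu\ge1,\qquad\Lambda=\Big\lceil\log_2\frac R\varepsilon\Big\rceil,\qquad\Phi=\min\{\kappa^2\Lambda,\ \kappa\sqrt{k^*\Lambda},\ \kappa k^*\}.
\]

\paragraph{Sparse queries.} The oracle holds i.i.d.\ samples $\xi_1,\xi_2,\dots$, which the algorithm does not see. An \emph{$s$-sparse query} is a pair $(t,\x)$ with $\|\x\|_0\le s$, and its answer is the exact value $f_{\xi_t}(\x)$. Algorithms know $d,s,k^*,\nu,L,R,\varepsilon$. They may be adaptive and randomized, and may return to a sample any number of times. In particular, the model contains SZOHT with any number of directions per sample.

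\section{Algorithm}

\subsection{Zeroth-order coordinate sampling}

We use a pass over the coordinates to sample a few of them, with probabilities roughly proportional to their squared partial derivatives. Fix a sample $\xi$ and a point $\x$ with $\|\x\|_0\le s/2$, and let $\g=\nabla f_\xi(\x)$. For a nonempty set $A$ with $|A|\le s/2$, and for a coordinate $i$, define the \emph{probes}
\begin{equation}\label{eq:probe}
\begin{aligned}
z(A)&=\frac{\|\uu\|}{\mu}\Big(f_\xi\Big(\x+\mu\frac{\uu}{\|\uu\|}\Big)-f_\xi(\x)\Big)+\zeta\sqrt{|A|}\,\gamma,\\
\hat\nabla_if_\xi(\x)&=\frac{f_\xi(\x+\mu\ee_i)-f_\xi(\x)}{\mu}+\zeta\gamma.
\end{aligned}
\end{equation}
Here $\uu$ is a standard Gaussian vector supported on $A$, and $\gamma\sim\mathcal N(0,1)$. Both are drawn afresh at each call. The \emph{ideal} probes are the limits as $\mu\to0$, namely $\langle\g,\uu\rangle+\zeta\sqrt{|A|}\gamma$ and $g_i+\zeta\gamma$. The artificial noise, of level $\zeta>0$, makes real and ideal probes close in total variation (Lemma \ref{lem:couple}), so it suffices to analyze the ideal ones.

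An ideal probe $z(A)$ is a centered Gaussian with variance $\En(A):=\sum_{i\in A}(g_i^2+\zeta^2)$. The sum of the squares of two such probes is exponential with mean $2\En(A)$. Among two independent exponential variables, each is the larger one with probability proportional to its mean. Thus the bisection in Algorithm \ref{alg:scan}, started from a block $B$, ends at $i$ with probability exactly $\En(\{i\})/\En(B)$.

\begin{algorithm}[ht]
\caption{$\textsc{Scan}(\x)$}\label{alg:scan}
\textbf{Parameters:} a partition of $[d]$ into $\OO(d/s)$ blocks of size at most $s/2$; $K=\lceil k^*+\kappa\sqrt{k^*}\rceil$; $M=\lfloor256\kappa^2k^*\rfloor+1$.\\
Take a fresh sample $\xi$, used for all probes below\;
Compute $z_B=z(B)$ for each block $B$\;
Keep the $M$ blocks with largest $|z_B|$ (all blocks if there are fewer)\;
\For{$K$ independent rounds}{
Draw a kept block $B$ with probability proportional to $z_B^2$, and set $A=B$\;
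\While{$|A|>1$}{
Split $A$ into two halves, as evenly as possible, and probe each half twice\;
Replace $A$ by the half with the larger sum of squared probes\;}
Record the element of $A$\;}
\Return the set $H$ of recorded coordinates\;
\end{algorithm}

A scan makes $\OO(d/s+K\log s)$ queries, all $s$-sparse. Let $D=\min\{d,\kappa^2k^*s\log(2d)\}$.

\begin{proposition}[Proof in Appendix \ref{app:scan}]\label{prop:scan}
Suppose that Assumptions \ref{as:rss} and \ref{as:noise} hold and that $\|\x\|_0,k^*\le s/2$. Let $r=\|\x-\x^*\|$, and let $H$ be the output of Algorithm \ref{alg:scan} at $\x$ with ideal probes. Then for every fixed $k^*$-sparse vector $\vv$,
\[
|\langle\nabla f(\x),\vv\rangle|\le200\,Lr\,\E\|\vv_H\|+\frac\nu4\,r\|\vv\|+C_0\sqrt D\,(\sigma+\zeta)\|\vv\|.
\]
\end{proposition}

We apply this with $\vv$ equal to the part of $\x^*$ outside the working set. The left side is then the descent that a restricted gradient step loses. It is important that the right side contains the first moment of $\|\vv_H\|$. The second moment, which the Cauchy--Schwarz inequality would give, is much larger when discoveries are rare.

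\subsection{The ZOSH algorithm}

ZOSH (Zeroth-Order Sample and Hold, Algorithm \ref{alg:zosh}) runs stochastic gradient descent on a working set $W$. After every $T$ steps it scans at one of the last $T$ iterates. The sampled coordinates are held in $W$ until the end of the phase, even if they look useless. Hard-thresholding is applied only once per phase, so we can afford an expansion factor of $2$ and threshold at $k^*$ itself.

\begin{algorithm}[ht]
\caption{Zeroth-Order Sample and Hold (ZOSH)}\label{alg:zosh}
\textbf{Initialization:} step size $\eta$, integers $P,N,T$, and $\x=\bm0$.\\
\For{$P$ phases}{
$W\leftarrow\supp(\x)$ and $\y\leftarrow\x$\;
\For{$n=1,\dots,N$}{
\For{$t=1,\dots,T$}{
$\y^{n,t}\leftarrow\y$\;
With a fresh sample $\xi$, set $\y\leftarrow\y-\eta\sum_{i\in W}\hat\nabla_if_\xi(\y)\,\ee_i$\;}
Draw $t_n$ uniformly from $[T]$, and set $W\leftarrow W\cup\textsc{Scan}(\y^{n,t_n})$\;}
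Draw $n$ uniformly from $[N]$, and set $\x\leftarrow\mathcal H_{k^*}(\y^{n,t_n})$\;}
\Return $\x$\;
\end{algorithm}

\section{Convergence analysis}

\begin{theorem}[Proof in Appendix \ref{app:upper}]\label{thm:upper}
There are absolute constants $C,C_1,c$ with the following property. Suppose that Assumptions \ref{as:rsc}--\ref{as:noise} hold, that $C\kappa^2k^*\le s\le d$, and that $\varepsilon\in(0,R/2]$ satisfies $\varepsilon\ge C\sqrt D\sigma/\nu$. Let $N_0=\kappa\min\{\kappa,\sqrt{k^*}\}$, and run ZOSH with
\[
\eta=\frac\nu{4L^2},\quad N=\lceil C_1N_0\rceil,\quad T=\Big\lceil\frac{\kappa^2\Lambda}\Phi\Big\rceil,\quad P=2\Big\lceil\frac\Phi{N_0}\Big\rceil+8,\quad\zeta=\frac{c\nu\varepsilon}{\sqrt D}.
\]
Then all queries are $s$-sparse, and their number is at most a deterministic quantity
\[
Q=\OO\Big(\frac ds\,\Phi+\kappa^2(\kappa^2+\log s)\,k^*\Lambda\Big).
\]
If $0<\mu\le\zeta/(10LQ)$, the output is a $k^*$-sparse vector within distance $\varepsilon$ of $\x^*$ with probability at least $2/3$.
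\end{theorem}

\begin{remark}[System error]
The condition on $\varepsilon$ is a system error of order $\sqrt D\sigma/\nu$, which vanishes when $\sigma=0$. The one stated in \cite[Corollary 1]{SZOHT}, for the smallest number of directions allowed there, has order $\sqrt{\min\{d,ks_2\}}\,\sigma/\nu$. For $s_2\asymp s$, ours exceeds it by at most a factor $\OO(\sqrt{\log d})$. Our guarantee is in probability, whereas theirs is stated in expectation.
\end{remark}

\begin{remark}[On the bound stated for SZOHT]\label{rem:szoht}
We use the rate of \cite{SZOHT} only as a benchmark. Its proof applies a variance bound for a fixed support to a support that depends on the random directions. Appendix \ref{app:szoht} shows that the dimension-free form of that rate, \cite[Corollary 2]{SZOHT}, fails as stated. None of our proofs relies on it.
\end{remark}

\paragraph{Interplay between discovery and accuracy.} Here is the intuition behind $\Phi$, for $\sigma=0$. If restricted descent stalls at distance $r$, Proposition \ref{prop:scan} says that a scan discovers a piece of $\x^*$ whose norm, relative to $r$, is $\Omega(1/\kappa)$ on average. Among $S$ scans, at most $\min\{S,k^*\}$ discover anything new. The pieces are orthogonal, so their squared relative norms sum to $\OO(1)$ per halving of $r$, and to at most $k^*$ overall. The Cauchy--Schwarz inequality then suggests
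\[
S/\kappa\lesssim\sqrt{\min\{S,k^*\}\,\min\{\Lambda,k^*\}},
\]
which gives $S\lesssim\Phi$. The proof must also account for the facts that $r$ is unknown, that it can increase, and that thresholding forgets discovered coordinates.

\section{Lower bound}\label{sec:lower}

The lower bound holds for a stronger oracle. A query is a triple $(t,\x,A)$ with $\supp(\x)\subseteq A$ and $|A|\le s$, and its answer is $(f_{\xi_t}(\x),\nabla_Af_{\xi_t}(\x))$.

\begin{theorem}[Proof in Appendix \ref{app:lower}]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\kappa\ge2$, $\kappa^2k^*\le s\le d$, $d\ge64k^*$ and $0<\varepsilon\le R/8$. For every randomized algorithm making at most $c\frac ds\Phi$ queries to this oracle, there is an instance such that:
\begin{enumerate}[(a)]
\item $f$ is $\nu$-strongly convex and every $f_\xi$ is $L$-smooth on all of $\R^d$;
\item the minimizer $\x^*$ of $f$ is $k^*$-sparse, $\|\x^*\|\le R$, and $\nabla f_\xi(\x^*)=\bm0$ for every $\xi$;
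\item the output $\hat\x\in\R^d$ satisfies $\PP(\|\hat\x-\x^*\|\le\varepsilon)\le1/5$.
\end{enumerate}
\end{theorem}

In particular $\E\|\hat\x-\x^*\|\ge4\varepsilon/5$, so the theorem also applies to guarantees in expectation.

\paragraph{The hard instance.} We rescale so that $R=1$ and $\nu=2/3$. The solution has $J$ levels of $m$ coordinates each, with geometrically decreasing norms $\rho_j=\beta^{j-1}/2$. The parameters $J,m,\beta$ and $p\in(0,1]$ are chosen in Appendix \ref{app:lower}.

Fix $m$ disjoint groups of $d'=\lfloor d/m\rfloor$ coordinates. For $j\in[J]$ and $l\in[m]$, draw $I_{j,l}$ uniformly from group $l$, independently. These indices specify the instance. Put
\[
\tth_j=\frac{\rho_j}{\sqrt m}\sum_{l=1}^m\ee_{I_{j,l}},\qquad\cc_j=\tth_1+\dots+\tth_j,\qquad\x^*=\cc_J.
\]
A sample $\xi$ consists of $J$ independent vectors of bits $(b_{j,l})_{l\in[m]}$. Each is distributed as $m$ independent Bernoulli$(p)$ variables conditioned on their sum being at most $\bar m=\lceil2pm\rceil$. With $\bar p=\E b_{j,l}$, define
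\[
\tth_j^\xi=\frac{\rho_j}{\bar p\sqrt m}\sum_{l=1}^mb_{j,l}\,\ee_{I_{j,l}},\qquad\tth_{J+1}^\xi=\tth_{J+1}=\bm0,
\]
so that $\E\tth_j^\xi=\tth_j$. Fix a smooth function $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,\frac1{64}]$ and to $0$ on $[\frac1{16},\infty)$. Let $\varphi_j(\x)=\chi(\|\x-\cc_j\|^2/\rho_j^2)$, and set
\begin{equation}\label{eq:hard}
f_\xi(\x)=\frac12\|\x\|^2-\langle\tth_1^\xi,\x\rangle+\sum_{j=1}^J\varphi_j(\x)\,\big\langle\tth_j^\xi-\tth_j-\tth_{j+1}^\xi,\ \x-\cc_j\big\rangle.
\end{equation}
Near $\cc_j$, the $j$-th cutoff removes the noise of level $j$ and exposes level $j+1$. The levels must therefore be found in order. A sample shows each coordinate of the current level with probability at most $p$, so a level costs about $1/p$ passes. Smoothness allows $1/p\asymp\min\{\kappa^2,\kappa\sqrt m\}$, and the choice $J\asymp\min\{\Lambda,k^*\}$, $m\asymp k^*/J$ gives $J/p\asymp\Phi$.

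\begin{remark}[Deterministic objectives]
For $\kappa=2$ the proof takes $p=1$, so $f_\xi=f$. Thus $\Omega(\min\{\Lambda,k^*\})$ passes are needed even for a single well-conditioned convex function evaluated exactly.
\end{remark}

\subsection{Optimal dependence on the dimension}

Let $Q^\star$ be the smallest number of $s$-sparse queries with which some algorithm returns a point within distance $\varepsilon$ of $\x^*$, with probability at least $2/3$, on every instance satisfying Assumptions \ref{as:rsc}--\ref{as:noise} with $\sigma=0$. Theorems \ref{thm:upper} and \ref{thm:lower} immediately give the following.

\begin{corollary}
Let $\kappa\ge2$, $\varepsilon\le R/8$ and $C\kappa^2k^*\le s\le d$. If $d/s\ge\kappa^2(\kappa^2+\log s)k^*\Lambda/\Phi$, then
\[
Q^\star=\Theta\Big(\frac ds\Big)\times
\begin{cases}
\kappa^2\Lambda&\text{if }\Lambda\le k^*/\kappa^2,\\
\kappa\sqrt{k^*\Lambda}&\text{if }k^*/\kappa^2\le\Lambda\le k^*,\\
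\kappa k^*&\text{if }\Lambda\ge k^*.
\end{cases}
\]
The same holds for the oracle that also returns $s$ partial derivatives.
\end{corollary}

In this range, one function value per query is as useful as $s$ partial derivatives, up to a constant factor.

\section{Conclusion}

We determined the term of the query complexity that is due to the sparsity of the queries, with its joint dependence on $d,s,\kappa,k^*$ and $\varepsilon$. Three questions are not settled here. First, we do not claim that the additive term in Theorem \ref{thm:upper} is optimal. Second, our algorithm needs $s\gtrsim\kappa^2k^*$. Third, for large $\kappa$ our hard instance uses nonconvex samples, as the assumptions permit, and the dependence on $\kappa$ may be smaller when each $f_\xi$ is convex.

\appendix
\part*{Supplementary material}

\section{Auxiliary lemmas}

\begin{appxlem}\label{lem:couple}
Suppose that Assumption \ref{as:rss} holds and that a procedure accesses the oracle only through at most $Q$ probes \eqref{eq:probe}. Then the laws of its output with real and with ideal probes are within total variation distance $QL\mu/\zeta$.
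\end{appxlem}

\begin{proof}
Run both versions on the same samples and directions, and suppose that they have agreed so far. By RSS, $|f_\xi(\x+\mu\bm w)-f_\xi(\x)-\mu\langle\g,\bm w\rangle|\le L\mu^2/2$ for every $s$-sparse unit vector $\bm w$. Given the past, the samples and $\uu$, the two versions of $z(A)$ are therefore Gaussians with variance $\zeta^2|A|$ whose means differ by at most $L\mu\|\uu\|/2$. They can be coupled to agree except with probability $L\mu\|\uu\|/(2\zeta\sqrt{|A|})$, and $\E\|\uu\|\le\sqrt{|A|}$. The coordinate probes are treated in the same way, with $\|\uu\|=|A|=1$. A union bound finishes the proof.
\end{proof}

For integers $h\ge0$, define the scales and the profile of $\x^*$ by
\[
\lambda_h=2^{h-1}\varepsilon,\qquad a_h=\frac1{\lambda_h}\max\big\{\|\x^*_A\|_1:\ A\subseteq[d],\ \|\x^*_A\|\le\lambda_h\big\}\le\sqrt{k^*}.
\]
The next lemma shows that $a_h$ cannot be large at many scales.

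\begin{appxlem}\label{lem:profile}
$\sum_{h=1}^\Lambda a_h\le3\min\{\sqrt{k^*\Lambda},k^*\}$.
\end{appxlem}

\begin{proof}
Fix $\vartheta\in(0,1]$ and a maximizing set $A_h$ for each $h$. The coordinates $i\in A_h$ with $|x_i^*|>\vartheta\lambda_h$ contribute at most $\|\x^*_{A_h}\|^2/(\vartheta\lambda_h^2)\le1/\vartheta$ to $a_h$. There are no such coordinates if $\vartheta=1$. For a fixed $i\in\supp(\x^*)$, the sum of $|x_i^*|/\lambda_h$ over all $h$ with $|x_i^*|\le\vartheta\lambda_h$ is at most $2\vartheta$. So the total is at most $\Lambda/\vartheta+2k^*\vartheta$, and also at most $2k^*$. If $\Lambda<k^*$, take $\vartheta=\sqrt{\Lambda/k^*}$.
\end{proof}

\begin{appxlem}\label{lem:chain}
Let $\supp(\x^*)\supseteq S_1\supseteq\dots\supseteq S_{N+1}$ and $F_n=S_n\setminus S_{n+1}$. Define
\[
X_h=\sum_{n=1}^N\frac{\|\x^*_{F_n}\|}{\max\{\|\x^*_{S_n}\|,\lambda_h\}}.
\]
\begin{enumerate}[(a)]
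\item If $h'\ge h$ and $\|\x^*_{S_1}\|\le\lambda_{h'}$, then $X_h\le2\sum_{l=h}^{h'}\min\{a_l,\sqrt N\}$.
\item In all cases, $X_h\le\sqrt{\min\{k^*,N\}}\,\|\x^*_{S_1}\|/\lambda_h$.
\end{enumerate}
\end{appxlem}

\begin{proof}
The sets $F_n$ are disjoint, and at most $\min\{k^*,N\}$ of them are nonempty. The Cauchy--Schwarz inequality gives (b).

For (a), assign $n$ to the smallest $l\ge h$ with $\|\x^*_{S_n}\|\le\lambda_l$. Then $l\le h'$, and the denominator of term $n$ is at least $\lambda_l/2$. Let $A$ be the union of the sets $F_n$ assigned to a given $l$. It lies in $S_n$ for the first such $n$, so $\|\x^*_A\|\le\lambda_l$. The corresponding numerators therefore sum to at most
\[
\min\{\|\x_A^*\|_1,\sqrt N\|\x_A^*\|\}\le\lambda_l\min\{a_l,\sqrt N\}.\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{prop:scan}}\label{app:scan}

Until the last line, we condition on $\xi$ and write $\g=\nabla f_\xi(\x)$. Let $Z$ be the sum of $z_B^2$ over the kept blocks, and let $G=(\E Z)^{1/2}>0$. At most $k^*\le M$ blocks meet $\supp(\vv)$, so $Z$ is at least the sum of $z_B^2$ over those blocks. Taking expectations,
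\begin{equation}\label{eq:gG}
\sum_{i\in\supp(\vv)}g_i^2\le G^2.
\end{equation}

\paragraph{Small coordinates.} Call $i\in\supp(\vv)$ \emph{large} if $|g_i|\ge G/(4\kappa\sqrt{k^*})$. Since $\|\vv\|_1\le\sqrt{k^*}\|\vv\|$, the other coordinates contribute at most $G\|\vv\|/(4\kappa)$ to $|\langle\g,\vv\rangle|$.

\paragraph{Sampling probabilities.} Call a large coordinate $i$, lying in block $B$, \emph{good} if $z_B^2\ge\En(B)/4$ and $Z\le4G^2$. We have $\PP(|\mathcal N(0,1)|\ge\frac12)>0.6$ and $\PP(Z>4G^2)\le\frac14$. Hence each large coordinate is good with probability at least $1/3$.

Now condition also on $\bm z=(z_B)_B$, and let $I$ be the set of good coordinates. For $i\in I$ in block $B$,
\[
z_B^2\ge\frac{g_i^2}4\ge\frac{G^2}{64\kappa^2k^*}\ge\frac Z{256\kappa^2k^*}>\frac ZM.
\]
So $B$ is kept, since otherwise $Z\ge Mz_B^2$. The $K$ rounds are i.i.d., and each records $i$ with probability
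\[
p_i=\frac{z_B^2}Z\cdot\frac{\En(\{i\})}{\En(B)}\ge\frac{g_i^2}{16G^2}.
\]
Let $\pi_i=\PP(i\in H\mid\bm z)=1-(1-p_i)^K$. From $(1-p_i)^K\le1/(1+Kp_i)$ we get
\begin{equation}\label{eq:pi}
\frac1{\pi_i}\le1+\frac{16G^2}{Kg_i^2}.
\end{equation}
For $i\ne j$ we have $(1-p_i-p_j)^K\le(1-p_i)^K(1-p_j)^K$. The events $i\in H$ and $j\in H$ are thus negatively correlated, that is, $\PP(j\in H\mid i\in H,\bm z)\le\pi_j$.

\paragraph{A test vector.} Let $w_i=|g_i|/\pi_i$ for $i\in I$, and $w_i=0$ otherwise. By \eqref{eq:gG}, \eqref{eq:pi} and $K\ge\max\{k^*,\kappa\sqrt{k^*}\}$,
\[
w_i\le G+\frac{64\kappa\sqrt{k^*}}K\,G\le65G,\qquad\sum_{i\in I}\pi_iw_i^2=\sum_{i\in I}\frac{g_i^2}{\pi_i}\le G^2+\frac{16k^*}K\,G^2\le17G^2.
\]
Hence $\E[\|\bm w_H\|^2\mid i\in H,\bm z]\le(65^2+17)G^2\le(66G)^2$ for $i\in I$. The Cauchy--Schwarz inequality gives $\|\vv_H\|\ge\sum_{i\in I\cap H}|v_i|w_i/\|\bm w_H\|$, where an empty sum is zero. Jensen's inequality for $t\mapsto t^{-1/2}$ then yields
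\[
\E[\|\vv_H\|\mid\bm z]\ge\sum_{i\in I}|v_i|\,w_i\,\pi_i\,\E\big[\|\bm w_H\|^{-1}\mid i\in H,\bm z\big]\ge\frac1{66G}\sum_{i\in I}|v_ig_i|.
\]
Averaging over $\bm z$ and adding the small coordinates, we obtain
\begin{equation}\label{eq:fixedxi}
|\langle\g,\vv\rangle|\le198\,G\,\E[\|\vv_H\|\mid\xi]+\frac{G\|\vv\|}{4\kappa}.
\end{equation}

\paragraph{Bounding $G$.} Let $b=\|\nabla f_\xi(\x^*)\|_\infty+\zeta$, and let $\uu^B$ be the direction used for $z_B$. Write
\[
z_B=\langle\g-\nabla f_\xi(\x^*),\uu^B\rangle+z'_B,
\]
where $z_B'$ is a centered Gaussian with variance at most $|B|b^2$. The expected sum of the $M$ largest values of $(z_B')^2$ is at most $db^2$. It is also at most $M\,\E\max_B(z'_B)^2=\OO(Msb^2\log(2d))$. So it is $\OO(Db^2)$.

As a function of $\bm z$, the quantity $\sqrt Z$ is a norm, and it is dominated by the Euclidean norm. Minkowski's inequality and RSS therefore give
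\[
G\le\|\g-\nabla f_\xi(\x^*)\|+\OO(\sqrt D\,b)\le Lr+\OO(\sqrt D\,b).
\]
Insert this in \eqref{eq:fixedxi}, and use $\|\vv_H\|\le\|\vv\|$ in the terms containing $b$. Taking the expectation over $\xi$, with $\E b\le\sigma+\zeta$, proves the proposition.\qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\subsection{Sparsity and number of queries}

The definitions give
\begin{equation}\label{eq:params}
N_0\le\Phi\le\Lambda N_0\le\kappa^2\Lambda,\qquad N_0(k^*+\kappa\sqrt{k^*})\le2\kappa^2k^*.
\end{equation}
Thus $|W|\le k^*+NK=\OO(\kappa^2k^*)$ at all times. This is at most $s/2$ if $C$ is large enough in terms of $C_1$. Iterates are supported in $W$, so all queries are $s$-sparse.

There are $PN=\OO(\Phi)$ scans, each costing $\OO(d/s+K\log s)$ queries, and $\Phi K=\OO(\kappa^2k^*\Lambda)$ by \eqref{eq:params}. There are $PNT=\OO(\kappa^2\Lambda)$ gradient steps, each costing $\OO(\kappa^2k^*)$ queries. This proves the bound on $Q$.

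By Lemma \ref{lem:couple}, it remains to show that ZOSH with ideal probes fails with probability at most $1/6$. We use ideal probes from now on.

\subsection{One phase}

Let $\omega=(C_0+1)\sqrt D(\sigma+\zeta)/\nu$. Consider a phase that starts at a $k^*$-sparse point $\x$ and ends at $\x^+$, and let $r_0=\|\x-\x^*\|$. Let $W_n$ be the working set at the start of round $n$, let $W_{N+1}$ be the final one, and put $S_n=\supp(\x^*)\setminus W_n$. Define $F_n$ and $X_h$ as in Lemma \ref{lem:chain}. Since $\x$ vanishes on $S_1$, we have $\|\x^*_{S_1}\|\le r_0$.

\begin{appxlem}\label{lem:phase}
For every $h\ge0$ with $\lambda_h\ge\omega$,
\[
\PP(\|\x^+-\x^*\|>2\lambda_h)\le\frac{8\kappa^2}{NT}\log\Big(1+\frac{r_0^2}{\lambda_h^2}\Big)+\frac{800\kappa}N\,\E X_h+\frac{4\omega}{\lambda_h}.
\]
\end{appxlem}

\begin{proof}
Write $\lambda=\lambda_h$ and $V(\y)=\|\y-\x^*\|^2+\lambda^2$. Consider one step $\y^+=\y-\eta\hat\g$ in round $n$, conditionally on the past. Let $r=\|\y-\x^*\|$ and $\vv=\x^*_{S_n}$, so that $\|\vv\|\le r$. Let $\psi_n(\y)$ be the expectation of $\|\vv_H\|$ for an independent scan at $\y$.

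We have $\E\hat\g=\nabla_{W_n}f(\y)$ and $(\y-\x^*)_{W_n}=\y-\x^*+\vv$. By RSC and $\|\nabla f(\x^*)\|_\infty\le\sigma$,
\[
\langle\nabla f(\y),\y-\x^*\rangle\ge\nu r^2-\sqrt s\,\sigma r.
\]
Combining this with Proposition \ref{prop:scan} and $s\le D$ gives
\[
\langle\E\hat\g,\y-\x^*\rangle\ge\tfrac34\nu r^2-200Lr\,\psi_n(\y)-\nu\omega r.
\]
By RSS, $\E\|\hat\g\|^2\le2L^2r^2+2s\sigma^2+s\zeta^2\le2L^2r^2+2\nu^2\omega^2$. Since $\eta\nu=1/(4\kappa^2)$, expanding the square gives
\[
\E V(\y^+)-V(\y)\le\frac1{4\kappa^2}\big(-r^2+400\kappa r\,\psi_n(\y)+2\omega r+\omega^2\big).
\]
We divide by $V(\y)=r^2+\lambda^2$, and use $\log t\le t-1$ together with
\[
\frac r{V(\y)}\le\frac1{\max\{\|\vv\|,\lambda\}},\qquad\frac{2\omega r}{V(\y)}\le\frac\omega\lambda,\qquad\frac{\omega^2}{V(\y)}\le\frac\omega\lambda.
\]
The result is
\begin{equation}\label{eq:drift}
4\kappa^2\,\E\log\frac{V(\y^+)}{V(\y)}\le-\frac{r^2}{r^2+\lambda^2}+\frac{400\kappa\,\psi_n(\y)}{\max\{\|\x^*_{S_n}\|,\lambda\}}+\frac{2\omega}\lambda.
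\end{equation}

Now take total expectations and average \eqref{eq:drift} over the $NT$ steps. The logarithms telescope, and their sum is at least $-\log(1+r_0^2/\lambda^2)$ because $V\ge\lambda^2$. The index $t_n$ is uniform and the scan uses fresh randomness. Hence, given everything before $t_n$ is drawn, the expectation of $\|\x^*_{F_n}\|$ is $\frac1T\sum_t\psi_n(\y^{n,t})$. Finally, let $\bar\y$ be the point selected for thresholding, and let $\bar r=\|\bar\y-\x^*\|$. The average of the terms $\E[r^2/(r^2+\lambda^2)]$ equals $\E[\bar r^2/(\bar r^2+\lambda^2)]$. Therefore
\[
\frac12\PP(\bar r>\lambda)\le\E\frac{\bar r^2}{\bar r^2+\lambda^2}\le\frac{4\kappa^2}{NT}\log\Big(1+\frac{r_0^2}{\lambda^2}\Big)+\frac{400\kappa}N\E X_h+\frac{2\omega}\lambda.
\]
As $\x^+$ is a nearest $k^*$-sparse point to $\bar\y$, we have $\|\x^+-\x^*\|\le\|\x^+-\bar\y\|+\bar r\le2\bar r$. The lemma follows.
\end{proof}

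The scale $h$ appears only in the analysis, so Lemma \ref{lem:phase} holds at all scales at once. This is why ZOSH needs no estimate of its current error.

\subsection{Combining the phases}

Set $\delta=1/200$, and give scale $h$ the weight
\[
w_h=\frac{16\kappa^2}{NT}+\frac{1600\kappa}N\min\{a_h,\sqrt N\}\ \le\ \bar w:=\frac{16\kappa^2}{NT}+\frac{1600\kappa}N\sqrt{\min\{k^*,N\}}.
\]
By \eqref{eq:params}, $NT\ge C_1\kappa^2$. The definition of $N_0$ gives $\min\{\kappa\sqrt{k^*}/N,\kappa/\sqrt N\}\le C_1^{-1/2}$ for $C_1\ge1$. We fix $C_1$ so large that $\bar w\le\delta$ and $4816/C_1\le\delta$. We then choose $C$ large and $c$ small, so that $4\omega/\lambda_0\le\delta$.

We first bound the total weight:
\begin{equation}\label{eq:total}
\sum_{h=1}^\Lambda w_h\le\delta\,\Phi/N_0.
\end{equation}
If $\Phi=\kappa^2\Lambda$, this follows from $w_h\le\delta$ and $N_0\le\kappa^2$. Otherwise $\Phi=\kappa\min\{\sqrt{k^*\Lambda},k^*\}$. In that case, Lemma \ref{lem:profile} and $T\ge\kappa^2\Lambda/\Phi$ bound the sum by $(16+4800)\Phi/N$, which gives \eqref{eq:total}.

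Next we combine Lemmas \ref{lem:phase} and \ref{lem:chain}. Using $\log(1+4^t)\le2(t+1)$ and $\log(1+t^2)\le t$ for $t\ge0$, we obtain
\begin{align}
\PP(\|\x^+-\x^*\|>2\lambda_h)&\le\sum_{l=h}^{h'}w_l+\delta&&\text{if }h\le h'\text{ and }r_0\le\lambda_{h'},\label{eq:progress}\\
\PP(\|\x^+-\x^*\|>2\lambda_h)&\le\delta\,\frac{r_0}{\lambda_h}+\delta\,2^{-h}&&\text{for all }h\ge0.\label{eq:regress}
\end{align}

We group the scales into intervals of comparable weight. Let $h_0=0$, and let $h_{j+1}$ be the smallest integer $h\ge h_j+2$ such that $\sum_{l=h_j+1}^hw_l\ge\delta$. It exists because $w_l\ge16\kappa^2/(NT)$. Each interval $(h_j,h_{j+1}]$ has weight between $\delta$ and $2\delta$.

Define the \emph{rank} of a point $\x$ as the smallest $j\ge0$ with $\|\x-\x^*\|\le2\lambda_{h_j}$. Rank $0$ means distance at most $\varepsilon$. Since $R\le2\lambda_\Lambda$, inequality \eqref{eq:total} shows that the initial point $\bm0$ has rank at most $1+\Phi/N_0$.

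Suppose that a phase starts at rank $j$ and ends at rank $j^+$. Then $r_0\le\lambda_{h_j+1}$. If $j\ge1$, we apply \eqref{eq:progress} with $h=h_{j-1}$ and $h'=h_j+1$. For any $j,l\ge0$, we apply \eqref{eq:regress} with $h=h_{j+l}\ge h_j+2l$. This gives, respectively,
\[
\PP(j^+\ge j)\le5\delta,\qquad\PP(j^+>j+l)\le3\delta\,4^{-l}.
\]
Let $Y(j)=2^j$ for $j\ge1$, and $Y(0)=0$. For $j\ge1$,
\[
\E Y(j^+)\le2^{j-1}+5\delta\,2^j+\sum_{l\ge0}3\delta\,4^{-l}\,2^{j+l+1}=\big(\tfrac12+17\delta\big)2^j\le\tfrac23Y(j).
\]
For $j=0$ only the last sum is present, and $\E Y(j^+)\le12\delta$. So $\E Y(j^+)\le\frac23Y(j)+12\delta$ in both cases. After $P=2\lceil\Phi/N_0\rceil+8$ phases,
\[
\E Y\le\big(\tfrac23\big)^P\,2^{1+\Phi/N_0}+36\delta\le\tfrac18+0.18<\tfrac13.
\]
Failure means $Y\ge2$, which has probability less than $1/6$.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We may assume $R=1$, $\nu=2/3$ and $L=2\kappa/3$. The general case follows by replacing $f_\xi(\x)$ with $\frac32\nu R^2f_\xi(\x/R)$.

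\subsection{Parameters and validity of the instance}

Let $\varphi(\x)=\chi(\|\x\|^2)$. For $\bm a\in\R^d$, the Hessian of $\varphi(\x)\langle\bm a,\x\rangle$ is
\[
\langle\bm a,\x\rangle\,(2\chi'\bm I+4\chi''\x\x^\top)+2\chi'\,(\x\bm a^\top+\bm a\x^\top).
\]
It vanishes unless $\frac18<\|\x\|<\frac14$, and its operator norm is at most $C_\chi\|\bm a\|$ for an absolute constant $C_\chi\ge1$. By scaling, the Hessian of $\varphi_j(\x)\langle\bm a,\x-\cc_j\rangle$ has norm at most $C_\chi\|\bm a\|/\rho_j$. It vanishes outside the shell $\rho_j/8<\|\x-\cc_j\|<\rho_j/4$.

Set $\beta=1/(10C_\chi)$ and $c_1=(30C_\chi)^{-2}$. Let $J_0$ be the largest $j$ with $\rho_j/4\ge\varepsilon$. Since $\varepsilon\le1/8$, we have $J_0\ge1$. Since $\beta^{J_0}/8<\varepsilon$, we have $J_0=\Omega(\Lambda)$. Choose
\[
J=\min\{J_0,k^*\},\qquad m=\lfloor k^*/J\rfloor,\qquad\frac1p=\max\big\{1,\ c_1\min\{\kappa^2,\kappa\sqrt m\}\big\}.
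\]
We use two properties of the bits. First, given all the other bits, $b_{j,l}$ equals $1$ with probability $p$ or $0$. Second, by Markov's inequality,
\[
\bar p=p\,\frac{\PP(\mathrm{Bin}(m-1,p)\le\bar m-1)}{\PP(\mathrm{Bin}(m,p)\le\bar m)}\ge p\Big(1-\frac{(m-1)p}{\bar m}\Big)\ge\frac p2.
\]
Let $\mathcal B_j$ be the closed ball with center $\cc_j$ and radius $\rho_j/4$. Every point of $\mathcal B_{j+1}$ is within distance $\frac54\beta\rho_j\le\rho_j/8$ of $\cc_j$. Hence the balls are nested and the shells are disjoint.

\begin{appxlem}
For every choice of the indices $I_{j,l}$, the instance \eqref{eq:hard} satisfies (a) and (b) of Theorem \ref{thm:lower}.
\end{appxlem}

\begin{proof}
We have $\|\x^*\|_0\le mJ\le k^*$ and $\|\x^*\|\le\sum_j\rho_j\le1$. Near $\x^*$ all cutoffs equal $1$, and the linear terms telescope to give $\nabla f_\xi(\x)=\x-\x^*$.

In $f=\E f_\xi$, the vector in the $j$-th term is $-\tth_{j+1}$. As the shells are disjoint, $\|\nabla^2f-\bm I\|\le C_\chi\beta=1/10$. So $f$ is $\nu$-strongly convex and $\x^*$ is its minimizer.

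If $p=1$, then $f_\xi=f$ is smooth with constant $11/10\le L$. If $p<1$, then $\|\tth_j^\xi\|\le\alpha\rho_j$, where
\[
\alpha=\frac1{\bar p}\sqrt{\frac{\bar m}m}\le\frac2p\sqrt{2p+\frac1m}\le\frac3{\sqrt p}+\frac2{p\sqrt m}\le5\sqrt{c_1}\,\kappa=\frac\kappa{6C_\chi}.
\]
Also $\alpha\ge1$, because $\E\tth_j^\xi=\tth_j$. The vector in the $j$-th term of \eqref{eq:hard} therefore has norm at most $3\alpha\rho_j$, and
\[
\|\nabla^2f_\xi\|\le1+3C_\chi\alpha\le4C_\chi\alpha\le L.\qedhere
\]
\end{proof}

\subsection{The cost of one level}

We draw the indices at random and fix the internal randomness of the algorithm. We may assume that it makes exactly $Q$ queries, at points $\x^1,\dots,\x^Q$, and we write $\x^{Q+1}$ for its output. Let $\tau_j$ be the first $i$ with $\x^i\in\mathcal B_j$, with $\tau_j=\infty$ if there is none, and let $\tau_0=1$. The sequence $(\tau_j)$ is nondecreasing. Put
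\[
Q_0=\Big\lfloor\frac{md'}{400sp}\Big\rfloor,
\]
and call level $j$ \emph{fast} if $\tau_j<\infty$ and $\tau_j-\tau_{j-1}\le Q_0$.

\begin{appxlem}\label{lem:level}
Each level is fast with probability at most $1/10$.
\end{appxlem}

\begin{proof}
Condition on the indices of all levels below $j$, and on their bits in all samples. If $j\ge2$, answers at points outside $\mathcal B_{j-1}$ depend only on these variables. So, for every $j\ge1$, the conditioning determines $\tau_{j-1}$ and the run up to the choice of $\x^{\tau_{j-1}}$. The variables of level $j$ keep their original law. We may assume $\tau_{j-1}<\infty$.

\emph{A surrogate run.} Let $\tilde f_\xi$ be \eqref{eq:hard} with the terms $j,\dots,J$ of the sum deleted. It equals $f_\xi$ on the complement of $\mathcal B_j$, which is open. It depends on level $j$ only through
\[
-\varphi_{j-1}(\x)\,\langle\tth_j^\xi,\x-\cc_{j-1}\rangle,
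\]
where $\varphi_0=1$ and $\cc_0=\bm0$. From time $\tau_{j-1}$ on, answer the next $Q_0$ queries using $\tilde f$, stopping earlier if the algorithm does. This \emph{surrogate run} has at most $Q_0+1$ points, the first being $\x^{\tau_{j-1}}$. If level $j$ is fast, one of them lies in $\mathcal B_j$.

Say that a query $(t,\x,A)$ \emph{inspects} the pairs $(t,i)$ with $i\in A\cup\supp(\cc_{j-1})$. There are at most $2s$ such pairs. The surrogate answer, including its partial derivatives, depends on level $j$ only through the entries $(\tth_j^{\xi_t})_i$ at these pairs. Call a group \emph{light} if the surrogate run makes at most $w:=d'/(50p)$ inspections in it. The number of groups that are not light is at most $2sQ_0/w\le m/4$.

\emph{A point of $\mathcal B_j$ identifies most indices.} Say that $\x$ \emph{names}, in group $l$, the coordinate at which $\x-\cc_{j-1}$ is largest, with ties broken by index. If the named coordinate is not $I_{j,l}$, then these two coordinates contribute at least $\rho_j^2/(2m)$ to $\|\x-\cc_j\|^2$. So a point of $\mathcal B_j$ names the wrong coordinate in at most $m/8$ groups. It therefore names $I_{j,l}$ in at least $5m/8$ light groups.

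\emph{A light group is rarely identified.} Fix $l$. Condition further on all variables of level $j$ except $I:=I_{j,l}$ and the bits $b^t$, $t\ge1$, where $b^t$ is the value of $b_{j,l}$ in $\xi_t$. Then $I$ is uniform in its group and independent of these bits, and each $b^t$ equals $1$ with probability at most $p$.

Consider the \emph{null run}, which is the surrogate run with all $b^t$ replaced by $0$. It is determined by the conditioning. Let $\Pi$ consist of its first $\lfloor w\rfloor$ inspections in group $l$, or all of them if there are fewer. Define two events:
\begin{enumerate}[(i)]
\item some $(t,i)\in\Pi$ has $i=I$ and $b^t=1$;
\item some point of the null run names $I$.
\end{enumerate}
Event (i) has probability at most $wp/d'=1/50$. Since $1/p\le\kappa^2$, we have $sp\ge k^*\ge m$. Also $d'\ge64$. Hence event (ii) has probability at most
\[
\frac{Q_0+1}{d'}\le\frac1{400}+\frac1{64}\le\frac1{50}.
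\]

Suppose that group $l$ is light and that (i) fails. We claim that the surrogate and null runs coincide. Indeed, as long as they agree, they make the same next query. Its inspections in group $l$ belong to $\Pi$, because the group is light, so it receives the same answer in both runs. If (ii) also fails, then no point of the surrogate run names $I$.

Thus group $l$ is both light and correctly named with probability at most $1/25$. By Markov's inequality, there are at least $5m/8$ such groups with probability at most $\frac1{25}\cdot\frac85<\frac1{10}$.
\end{proof}

\subsection{Summing over the levels}

Suppose that $Q<J(Q_0+1)/2$. If $\|\hat\x-\x^*\|\le\varepsilon$, then $\hat\x\in\mathcal B_J$, so $\sum_{j=1}^J(\tau_j-\tau_{j-1})\le Q$. More than $J/2$ levels are then fast. By Lemma \ref{lem:level} and Markov's inequality, this has probability at most $1/5$. The same bound holds after averaging over the randomness of the algorithm. Hence some fixed choice of the indices satisfies (c).

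It remains to bound $J(Q_0+1)$ from below. Since $md'\ge d/2$ and $m\ge k^*/(2J)$,
\[
J(Q_0+1)\ge\frac{Jd}{800sp}\ge\frac{c_1}{800}\cdot\frac ds\,\min\Big\{\kappa^2J,\ \kappa\sqrt{k^*J/2}\Big\}.
\]
If $J=k^*$, the minimum is $\kappa k^*/\sqrt2$. If $J=J_0$, it is $\Omega(\min\{\kappa^2\Lambda,\kappa\sqrt{k^*\Lambda}\})$. In both cases it is $\Omega(\Phi)$.\qed

\section{Proof of the claim in Remark \ref{rem:szoht}}\label{app:szoht}

Let $f(\x)=\frac12\|\x-\ee_1\|^2$, so that $k^*=\kappa=1$ and $\sigma=0$. Run SZOHT from $\bm0$ with $s_2=d$, a fixed sparsity $k$ and a fixed number $q$ of directions. For $k=74$ and $q=302$, \cite[Corollary 2]{SZOHT} implies $\E\|\x^t-\ee_1\|\le1/2$ for some $t$ independent of $d$, provided $\mu$ is small enough in terms of $d$. We show that, for every fixed $k,q,t$ and any step sizes and smoothing radii, $\PP(x_1^t=0)\to1$ as $d\to\infty$. This gives $\liminf_d\E\|\x^t-\ee_1\|\ge1$.

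Uniform directions are normalized Gaussian vectors. One step therefore maps $\x$ to $\mathcal H_k(\x+\Gamma\bm\alpha)$, where $\Gamma$ is a fresh $d\times q$ standard Gaussian matrix with rows $\Gamma_i$, and $\bm\alpha\in\R^q$ depends on $\Gamma$ and $\x$. Suppose that $\x$ is $k$-sparse and $x_1=0$.

For each of the $2^q$ sign patterns, count the indices $i\notin\supp(\x)\cup\{1\}$ such that $\Gamma_i$ has this pattern and all its entries exceed $\|\Gamma_1\|_\infty$ in magnitude. Given $\Gamma_1$, each count is binomial, with at least $d-k-1$ trials and a positive success probability that does not depend on $d$. So all the counts are at least $k$ with probability tending to $1$, uniformly in $\x$.

On this event, if $\bm\alpha\ne\bm0$, we choose a pattern that agrees with the signs of $\bm\alpha$. It provides $k$ coordinates $i$ with $x_i=0$ and
\[
|\langle\Gamma_i,\bm\alpha\rangle|>\|\Gamma_1\|_\infty\|\bm\alpha\|_1\ge|\langle\Gamma_1,\bm\alpha\rangle|.
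\]
The first coordinate is therefore set to zero by $\mathcal H_k$. If $\bm\alpha=\bm0$, it also stays zero. A union bound over the $t$ steps proves the claim.\qed

\end{document}
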